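\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mE}{\boldsymbol{E}}
\newcommand{\mG}{\boldsymbol{G}}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mQ}{\boldsymbol{Q}}
\newcommand{\mR}{\boldsymbol{R}}
\newcommand{\mT}{\boldsymbol{T}}
\newcommand{\mU}{\boldsymbol{U}}
\newcommand{\mV}{\boldsymbol{V}}
\newcommand{\mX}{\boldsymbol{X}}
\newcommand{\mY}{\boldsymbol{Y}}
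\newcommand{\mZ}{\boldsymbol{Z}}
\newcommand{\mDelta}{\boldsymbol{\Delta}}
\newcommand{\mXi}{\boldsymbol{\Xi}}
\newcommand{\mId}{\mathbf{I}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vy}{\boldsymbol{y}}

\title{A Short Proof of the Measurement Allocation Theorem\\ for Low-rank Pauli Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank quantum states are often estimated by fitting a factorization $\mU\mU^\HH$ to empirical Pauli expectation values. Qin, Jameson, Gong, Wakin and Zhu proved that, once there are enough measurement settings, the error of every second-order critical point of this fit is controlled by the total number of state copies, and that Wirtinger gradient descent approaches these points linearly from a good initialization. We give a short proof of both statements. The landscape bound comes from differentiating the loss along one curve, which rotates $\mU$ into $i$ times the nearest factor of the true state. The only geometric input is that a Hermitian matrix has a square with nonnegative trace, and the same input yields the convergence rate. The argument also gives a smaller landscape constant, needs weaker isometry assumptions, and removes the upper limit on the number of repetitions per setting.
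\end{abstract}

\section{Introduction}

Quantum state tomography (QST) estimates the $2^n\times2^n$ density matrix of an $n$-qubit system from measurements on many copies of it. In a widely studied protocol for low-rank states \cite{liu,flammia}, one draws $K$ Pauli observables at random and measures each of them $M$ times. This consumes $KM$ copies, and the experimenter has to decide how to divide that budget between $K$ and $M$.

Qin, Jameson, Gong, Wakin and Zhu \cite{qin} analyzed this choice for the factorized least squares estimator. Their main theorem has a global part, on second-order critical points, and a local part, on gradient descent. Each part rests on its own fourth-degree matrix inequalities, obtained by expanding traces and completing squares. This leads us to ask:

\smallskip
\begin{tcolorbox}[colback=white,left=1mm,top=1mm,bottom=1mm,right=1mm,boxrule=.3pt]
\centering {\bf Question}: Do both parts follow from a single elementary fact about matrix factors?
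\end{tcolorbox}

\paragraph{Main results}
They do. Let $\mV$ be the factor of the true state nearest to $\mU$. The matrix $(\mU+\mV)(\mU-\mV)^\HH$ becomes Hermitian when its two factors are swapped, so its square has nonnegative trace. Its skew-Hermitian part is therefore no larger than its Hermitian part. The Hermitian part is the recovery error. The skew-Hermitian part is, up to a factor $i$, the velocity of $\mU\mU^\HH$ when $\mU$ moves in the direction $i\mV$. From this comparison we obtain \cite[Theorem 1]{qin}, without its hypothesis $M\le O(K/n)$.

\begin{theorem}[informal version of Theorem~\ref{thm:recovery} and Corollary~\ref{cor:gd}]\label{thm:main}
Let $\vrho^\star$ be an $n$-qubit state of rank $r$ and let $\epsilon>0$. Suppose $K\ge\Omega(2^nrn^6)$ and $KM\ge\Omega(g(K)4^nnr/\epsilon^2)$, where $g(K)\ge1$ is the decreasing function in \eqref{eq:g}. With high probability, every local minimum of the factorized least squares loss is within $\epsilon$ of $\vrho^\star$ in Frobenius norm, and well-initialized Wirtinger gradient descent attains this accuracy at a linear rate.
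\end{theorem}

The formal statements in \cite{qin} are its Theorems 3 and 4 and its Corollary 1, and ours carry the same numbers. One correction is unavoidable. Corollary 1 of \cite{qin} allows a constant step size at every noise level, and Appendix~\ref{app:aux} shows that the iterates can then diverge. We allow every step size of \cite{qin} when $\epsilon\le1$, and use a smaller one otherwise. The range $\epsilon>1$ is uninformative, because the zero matrix already has error at most $1$.

We quote two results: the restricted isometry property (RIP) of random Pauli measurements, which is also an input to the statements in \cite{qin}, and the matrix Hoeffding inequality, which replaces the matrix Bernstein inequality used there. Neither concerns the factorized problem.

\paragraph{Related works}
The landscape proof in \cite{qin} is in the style of \cite{bhojanapalli,li}. It bounds the error on the range of $\mU$ with the first-order condition, tests the Hessian along $\mU-\mV$, and joins the two estimates with \cite[Lemma 3.6]{li}. The simplest earlier argument we know is that of Ge, Jin and Zheng \cite{ge}. They also test along $\mU-\mV$, rewrite the Hessian by an identity, and prove a separate inequality for $(\mU-\mV)(\mU-\mV)^\top$. This works for RIP constants $\delta<1/5$. McRae \cite{mcrae} uses that direction under a weaker isometry condition. Ha, Liu and Barber \cite{ha} instead use rank-one directions, treat full-rank and rank-deficient points separately, and then analyze the fixed points of projected gradient descent. Along our curve the error itself is the second-order Taylor coefficient of $\mU\mU^\HH$, up to sign, so there is no Hessian identity to derive and no case distinction. We have not found this use of $i\mV$ in earlier work. It needs complex factors, as QST provides, and it reaches $\delta<1/3$. For real matrices, longer arguments give the sharp threshold $1/2$ \cite{zhang,mcraezhang}.

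For the local part, the alignment of factors and the plan of contracting the factor distance come from \cite{candes,tu}. The proof in \cite{qin} extends the regularity lemma \cite[Lemma 5.7]{tu} for an idealized loss, and transfers it to the actual loss through an inner product version of the RIP. We need neither step. Our Lemma~\ref{lem:key} also contains a distance bound of the type in \cite[Lemma 5.4]{tu}. Writing a difference of squares through a sum times a difference is a classical device, familiar from the Powers--St\o rmer inequality \cite{powers}. Lemma~\ref{lem:step}(b) is the usual descent argument, and matrix concentration has been applied to individual shots before, for example in \cite{guta}.

\subsection{Notation}
Set $D=2^n$. We write $(\cdot)^\HH$ for the conjugate transpose and $\ip{\mX}{\mY}=\trace(\mX^\HH\mY)$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\sigma_r(\cdot)$ stand for the spectral norm, the Frobenius norm and the $r$-th singular value. Logarithms are natural.

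\section{Preliminary}

\paragraph{Quantum states}
A state is a positive semidefinite matrix in $\C^{D\times D}$ with unit trace. The target state has rank $r$, so $\vrho^\star=\mU^\star\mU^{\star\HH}$ with $\mU^\star\in\C^{D\times r}$ and $\|\mU^\star\|_F=1$. We abbreviate $\sigma=\sigma_r(\mU^\star)\in(0,1]$.

\paragraph{Pauli observables}
A Pauli observable $\mA$ is a tensor product of $n$ matrices, each of which is the $2\times2$ identity or a Pauli matrix. It is Hermitian and satisfies $\mA^2=\mId$. Measuring it on one copy of $\vrho^\star$ returns a random sign with mean $\ip{\mA}{\vrho^\star}$. We call one such measurement a shot.

\section{Recovery Guarantee for Second-order Critical Points}

\subsection{Measurement setting and the factorized loss}

\begin{definition}[Measurement setting]\label{def:setting}
Draw $\mA_1,\dots,\mA_K$ independently and uniformly from the $D^2$ Pauli observables. Put $\calA(\mZ)=(\ip{\mA_k}{\mZ})_{k=1}^K$ and $\vy=\calA(\vrho^\star)$. Given the observables, let $s_{km}\in\{\pm1\}$, for $k\le K$ and $m\le M$, be independent shots with $\E s_{km}=y_k$. The data are $\widehat y_k=\frac1M\sum_ms_{km}$, and $\ve=\widehat\vy-\vy$.
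\end{definition}

The adjoint map is $\calA^*(\ve)=\sum_ke_k\mA_k$. Write $\|\mZ\|_\calA^2=\frac DK\|\calA(\mZ)\|_2^2$. We say that $\calA$ has the $(s,\delta)$-RIP if
\[
(1-\delta)\|\mZ\|_F^2\le\|\mZ\|_\calA^2\le(1+\delta)\|\mZ\|_F^2
\quad\text{for all $\mZ\in\C^{D\times D}$ of rank at most $s$.}
\]

\begin{theorem}[{\cite[Theorem 2.1]{liu}}]\label{thm:rip}
Let $0<\delta<1$. If $K\ge C\delta^{-2}Ds(\log D)^6$ with $C$ sufficiently large, then $\calA$ has the $(s,\delta)$-RIP, except with probability exponentially small in $C$.
\end{theorem}

The loss is
\[
f(\mU)=\frac D{2K}\|\calA(\mU\mU^\HH)-\widehat\vy\|_2^2,\qquad\mU\in\C^{D\times r}.
\]
We define the noise matrix and, for each $\mU$, the error and the residual by
\[
\mXi=\tfrac DK\calA^*(\ve),\qquad\mE=\mU\mU^\HH-\vrho^\star,\qquad\mG=\tfrac DK\calA^*\calA(\mE)-\mXi .
\]
All three are Hermitian. The loss is quadratic in $\mU\mU^\HH$, so
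\begin{equation}\label{eq:expand}
f(\widetilde\mU)=f(\mU)+\ip{\mG}{\mZ}+\tfrac12\|\mZ\|_\calA^2,
\qquad\text{where }\mZ=\widetilde\mU\widetilde\mU^\HH-\mU\mU^\HH .
\end{equation}
In particular, the Wirtinger gradient $\nabla_{\mU^*}f$ equals $\mG\mU$.

\paragraph{Two estimates for the residual}
Suppose $\calA$ has the $(2r,\delta)$-RIP, and fix a number $\nu\ge\sqrt{2r}\,\|\mXi\|$. If $\mZ$ has rank at most $2r$, its nuclear norm is at most $\sqrt{2r}\|\mZ\|_F$, so $|\ip{\mXi}{\mZ}|\le\nu\|\mZ\|_F$. The error $\mE$ also has rank at most $2r$. The RIP and the Cauchy--Schwarz inequality therefore give, for every such $\mZ$,
\begin{align}
\ip{\mG}{\mE}&\ge(1-\delta)\|\mE\|_F^2-\nu\|\mE\|_F,\label{eq:lower}\\
|\ip{\mG}{\mZ}|&\le\gamma\|\mZ\|_F,\qquad\text{where }\gamma=(1+\delta)\|\mE\|_F+\nu.\label{eq:upper}
\end{align}

\subsection{Global landscape analysis}

\begin{definition}[Second-order critical points]
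A point $\mU$ is second-order critical if, for every $\mY\in\C^{D\times r}$, the function $f(\mU+\theta\mY)$ of $\theta\in\mathbb R$ has zero first derivative and nonnegative second derivative at $\theta=0$.
\end{definition}

This second derivative is the quadratic form of the Wirtinger Hessian, so the definition agrees with that of \cite{qin}. Every local minimum satisfies it.

\begin{definition}[Aligned factor]
Given $\mU$, take a polar decomposition $\mU^\HH\mU^\star=\mP\mR^\HH$ with $\mP\succeq0$ and $\mR$ unitary. Set $\mV=\mU^\star\mR$ and $\mDelta=\mU-\mV$.
\end{definition}

Thus $\mV\mV^\HH=\vrho^\star$ and $\mU^\HH\mV=\mV^\HH\mU=\mP$. Since $\operatorname{Re}\trace(\mP\mQ)\le\trace(\mP)$ for unitary $\mQ$, we have
\[
\|\mDelta\|_F=\min_{\mQ\text{ unitary}}\|\mU-\mU^\star\mQ\|_F=:\dist(\mU,\mU^\star).
\]
The next lemma holds all the geometry used in this paper.

\begin{lemma}\label{lem:key}
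For every $\mU$, the Hermitian matrix $\mB=i(\mV\mU^\HH-\mU\mV^\HH)$ satisfies
\[
\|\mB\|_F\le\|\mE\|_F,\qquad\text{and}\qquad
\|\mE\|_F^2\le\|(\mU+\mV)\mDelta^\HH\|_F^2\le2\|\mE\|_F^2 .
\]
\end{lemma}

Applying the first inequality along the curve $\cos\theta\,\mU+i\sin\theta\,\mV$ gives the landscape bound.

\begin{theorem}\label{thm:landscape}
If $\calA$ has the $(2r,\delta)$-RIP with $\delta<1/3$, then every second-order critical point of $f$ satisfies
\[
\|\mU\mU^\HH-\vrho^\star\|_F\le\frac{2\sqrt2}{1-3\delta}\,D\sqrt r\,\frac{\|\calA^*(\ve)\|}K .
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:landscape}. Theorem 3 of \cite{qin} is the same bound for $\delta\le0.09$, with the leading factor
\[
h(\delta)=\frac{\sqrt2+\sqrt{2+53.7(1+\delta)(1.5-15.7\delta)}}{1.5-15.7\delta}\ge\sqrt{\frac{53.7}{1.5}}>5 .
\]
Our factor is below $4$ on that range, so Theorem~\ref{thm:landscape} implies it. It remains to bound the noise, which we do in Appendix~\ref{app:noise}.

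\begin{lemma}\label{lem:noise}
For all $K$ and $M$ and any fixed observables, with probability at least $1-2^{-n}$ over the shots,
\[
\sqrt{2r}\,\|\mXi\|\le\nu_0:=15\sqrt{\frac{D^2r\log D}{KM}} .
\]
\end{lemma}

Substituting this into Theorem~\ref{thm:landscape} proves the global part of the main theorem.

\begin{theorem}\label{thm:recovery}
In the setting of Definition~\ref{def:setting}, suppose $\calA$ has the $(2r,\delta)$-RIP with $\delta<1/3$. For any $M\ge1$, with probability at least $1-2^{-n}$ over the shots, every second-order critical point of $f$ satisfies
\[
\|\mU\mU^\HH-\vrho^\star\|_F\le\frac{2\nu_0}{1-3\delta}=\frac{30}{1-3\delta}\sqrt{\frac{D^2r\log D}{KM}} .
\]
\end{theorem}

The total failure probability is at most that of Theorem~\ref{thm:rip}, as in \cite{qin}, plus $2^{-n}$. The latter term replaces $e^{-\Omega(n/(1+\sqrt{Mn/K}))}$.

\paragraph{Settings versus repetitions}
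By Theorem~\ref{thm:rip} we may take $\delta=\delta_K$ below, and $K\ge\Omega(2^nrn^6)$ makes $\delta_K\le1/10$. Put
\begin{equation}\label{eq:g}
\delta_K=\sqrt{2CDr(\log D)^6/K},\qquad g(K)=(1-3\delta_K)^{-2}.
\end{equation}
The squared error is then at most $900\,g(K)D^2r\log D/(KM)$. For a fixed budget $KM$, this bound decreases with $K$ and is smallest at $M=1$, which is the allocation rule of \cite{qin}.

\section{Linear Convergence of Wirtinger Gradient Descent}

One step of Wirtinger gradient descent maps $\mU$ to $\mU_+=\mU-\mu\mG\mU$. To follow the iterates we compare $d=\dist(\mU,\mU^\star)$ with $\|\mE\|_F$. We always have $(\mU+\mV)^\HH(\mU+\mV)=\mU^\HH\mU+2\mP+\mV^\HH\mV\succeq\sigma^2\mId$. If $d\le\sigma/4$, then the singular values of $\mU+\mV=2\mV+\mDelta$ lie in $[7\sigma/4,\,9/4]$. Since $\frac12(\frac74)^2\ge\frac32$, Lemma~\ref{lem:key} yields
\begin{align}
\sigma^2d^2&\le2\|\mE\|_F^2&&\text{for every }\mU,\label{eq:global}\\
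\tfrac32\sigma^2d^2&\le\|\mE\|_F^2\le(\tfrac94d)^2&&\text{if }d\le\sigma/4.\label{eq:local}
\end{align}

\begin{lemma}[One step]\label{lem:step}
Suppose $\calA$ has the $(2r,\frac1{10})$-RIP, $\nu\ge\sqrt{2r}\,\|\mXi\|$, and
\begin{equation}\label{eq:step}
0<\mu\le\frac4{25\max\{1,60\nu\}} .
\end{equation}
Put $q=1-\mu\sigma^2/2$.
\begin{itemize}
\item[(a)] If $d\le\sigma/4$ and $\|\mE\|_F\ge50\nu$, then $\dist^2(\mU_+,\mU^\star)\le qd^2$.
\item[(b)] If $\|\mE\|_F\le60\nu$, then $f(\mU_+)\le f(\mU)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:step}. Part (a) brings the error down to the noise level, and part (b) keeps it there. In detail, let $\mU_t$ be the iterates, with errors $\mE_t$ and distances $d_t$, and suppose $d_0\le\sigma/4$. Let $\tau\le\infty$ be the first time at which $\|\mE_\tau\|_F<50\nu$. Induction with (a), followed by \eqref{eq:local} and $d_0\le1/4$, gives
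\[
d_t^2\le q^td_0^2\quad\text{and}\quad\|\mE_t\|_F\le q^{t/2}\qquad\text{for }t\le\tau .
\]
For later times, \eqref{eq:expand} at $\mU^\star$ shows that $\phi(\mU):=f(\mU)-f(\mU^\star)=\frac12\|\mE\|_\calA^2-\ip{\mXi}{\mE}$. Hence
\[
0.45\|\mE\|_F^2-\nu\|\mE\|_F\le\phi(\mU)\le0.55\|\mE\|_F^2+\nu\|\mE\|_F .
\]
If $\tau$ is finite, the upper bound puts $\mU_\tau$ in the set $\{\phi\le1425\nu^2\}$. On this set $\|\mE\|_F\le60\nu$, since otherwise the lower bound would exceed $1560\nu^2$. By (b) the iterates never leave the set. Together with \eqref{eq:global}, this gives
\[
\|\mE_t\|_F\le60\nu\quad\text{and}\quad d_t^2\le7200\nu^2/\sigma^2\qquad\text{for }t\ge\tau .
\]
Taking $\nu=\nu_0$ from Lemma~\ref{lem:noise}, we have proved the local part of the main theorem.

\begin{corollary}[Local convergence]\label{cor:gd}
In the setting of Definition~\ref{def:setting}, suppose $\calA$ has the $(2r,\frac1{10})$-RIP and $\mu$ satisfies \eqref{eq:step} with $\nu=\nu_0$. With probability at least $1-2^{-n}$ over the shots, for every $\mU_0$ with $\dist(\mU_0,\mU^\star)\le\sigma/4$ and every $t\ge0$,
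\begin{align}
\dist^2(\mU_t,\mU^\star)&\le\Big(1-\frac{\mu\sigma^2}2\Big)^t\dist^2(\mU_0,\mU^\star)+O\Big(\frac{D^2r\log D}{\sigma^2KM}\Big),\label{eq:gd1}\\
\|\mU_t\mU_t^\HH-\vrho^\star\|_F&\le\max\Big\{\Big(1-\frac{\mu\sigma^2}2\Big)^{t/2},\ 60\nu_0\Big\}.\label{eq:gd2}
\end{align}
\end{corollary}

Inequality \eqref{eq:gd1} has the initial radius, rate and error term of \cite[Corollary 1]{qin}, which assumes the stronger $(3r,\frac1{40})$-RIP. The error term in \eqref{eq:gd2} is free of the factor $1/\sigma$ that appears in the corresponding bound of \cite{qin}.

\paragraph{Deduction of Theorem~\ref{thm:main}}
Suppose $\delta_K\le1/10$ and $KM\ge900^2g(K)D^2r\log D/\epsilon^2$. Then $60\nu_0\le(1-3\delta_K)\epsilon$. On the events of Theorem~\ref{thm:rip} and Lemma~\ref{lem:noise}, every local minimum has error at most $\epsilon$ by Theorem~\ref{thm:recovery}. By \eqref{eq:gd2}, so does every iterate with $t\ge4\log(1/\epsilon)/(\mu\sigma^2)$. For $\epsilon\le1$, condition \eqref{eq:step} reads $0<\mu\le4/25$. This includes all step sizes $\mu\le\frac{4(1-4\delta_{3r})}{25(1+2\delta_{3r})^2}$ allowed in \cite{qin}, where $\delta_{3r}$ is the RIP constant at rank $3r$.

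\section{Conclusion}

The global and the local guarantee for factorized Pauli tomography both follow from comparing the Hermitian and skew-Hermitian parts of $(\mU+\mV)(\mU-\mV)^\HH$. Working over the complex numbers shortens the landscape proof, because it makes the direction $i\mV$ available. The deterministic arguments use only the RIP at rank $2r$, so they apply to any Hermitian measurement matrices with that property.

\appendix

\section{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:landscape}}\label{app:landscape}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\mT=(\mU+\mV)(\mU-\mV)^\HH=\mE-i\mB$. Because $\mU^\HH\mV=\mV^\HH\mU$, the product in the opposite order is the Hermitian matrix $\mU^\HH\mU-\mV^\HH\mV$. By cyclicity of the trace,
\[
\|\mE\|_F^2-\|\mB\|_F^2=\operatorname{Re}\trace(\mT^2)=\|\mU^\HH\mU-\mV^\HH\mV\|_F^2\ge0 .
\]
The second claim follows, since $\|\mT\|_F^2=\|\mE\|_F^2+\|\mB\|_F^2$.
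\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
The curve $\mU(\theta)=\cos\theta\,\mU+i\sin\theta\,\mV$ satisfies
\[
\mU(\theta)\mU(\theta)^\HH=\mU\mU^\HH+\sin\theta\cos\theta\,\mB-\sin^2\theta\,\mE .
\]
By \eqref{eq:expand}, the second derivative of $f(\mU(\theta))$ at $\theta=0$ is $\|\mB\|_\calA^2-2\ip{\mG}{\mE}$. The gradient vanishes at $\mU$, so this equals the second derivative along the tangent line $\mU+i\theta\mV$, which is nonnegative. Since $\mB$ has rank at most $2r$, inequality \eqref{eq:lower}, the RIP and Lemma~\ref{lem:key} give
\[
2(1-\delta)\|\mE\|_F^2-2\nu\|\mE\|_F\le2\ip{\mG}{\mE}\le\|\mB\|_\calA^2\le(1+\delta)\|\mE\|_F^2 .
\]
Thus $(1-3\delta)\|\mE\|_F\le2\nu$. Take $\nu=\sqrt{2r}\,\|\mXi\|$.
\end{proof}

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\begin{proof}
We use the matrix Hoeffding inequality \cite[Theorem 1.3]{tropp}, applied to both ends of the spectrum. If $\mX_1,\dots,\mX_L$ are independent, centered, Hermitian $D\times D$ matrices with $\mX_j^2\preceq a^2\mId$, then $\mathbb P(\|\sum_j\mX_j\|\ge t)\le2De^{-t^2/(8La^2)}$ for all $t\ge0$.

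The sum $M\calA^*(\ve)=\sum_{k,m}(s_{km}-y_k)\mA_k$ has this form with $L=KM$ and $a=2$. For $t=10\sqrt{KM\log D}$ the failure probability is at most $2D^{-2}\le2^{-n}$. Outside that event, $\sqrt{2r}\,\|\mXi\|\le\sqrt{2r}\,Dt/(KM)\le\nu_0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Write $x=\|\mE\|_F$ and $\mY=\mG\mU$, so that $\gamma=1.1x+\nu$. By \eqref{eq:upper}, $\|\mY\|_F^2=\ip{\mG}{\mY\mU^\HH}\le\gamma\|\mY\|_F\|\mU\|$. Hence $\|\mY\|_F\le\gamma\|\mU\|$.

(a) Since $\nu\le x/50$, we have $\gamma\le1.12x$, and \eqref{eq:lower} gives $\ip{\mG}{\mE}\ge0.88x^2$. Since $d\le\sigma/4$, we have $\mu\|\mU\|^2\le\frac4{25}(\frac54)^2=\frac14$, and \eqref{eq:local} gives $x^2\ge\frac32\sigma^2d^2\ge24d^4$. Using $\mU\mDelta^\HH+\mDelta\mU^\HH=\mE+\mDelta\mDelta^\HH$, and then \eqref{eq:upper} with $\|\mDelta\mDelta^\HH\|_F\le d^2$, we obtain
\begin{align*}
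\dist^2(\mU_+,\mU^\star)\le\|\mDelta-\mu\mY\|_F^2
&=d^2-\mu\ip{\mG}{\mE+\mDelta\mDelta^\HH}+\mu^2\|\mY\|_F^2\\
&\le d^2-\mu x^2\Big(0.88-\frac{1.12}{\sqrt{24}}-\frac{1.12^2}4\Big)
\le d^2-\frac{\mu x^2}3\le qd^2 .
\end{align*}

(b) Here $\gamma\le67\nu$ and $\|\mU\|^2=\|\vrho^\star+\mE\|\le1+60\nu$. By \eqref{eq:step}, both $\mu\gamma$ and $\mu\|\mU\|^2$ are at most $\frac8{25}<\frac13$. The increment
\[
\mZ=\mU_+\mU_+^\HH-\mU\mU^\HH=-\mu(\mY\mU^\HH+\mU\mY^\HH)+\mu^2\mY\mY^\HH
\]
has rank at most $2r$. It satisfies $\|\mZ\|_F\le(2+\mu\gamma)\mu\|\mU\|\|\mY\|_F$ and, by \eqref{eq:upper}, $\ip{\mG}{\mZ}\le-(2-\mu\gamma)\mu\|\mY\|_F^2$. Now \eqref{eq:expand} and the RIP give
\[
f(\mU_+)-f(\mU)\le-\mu\|\mY\|_F^2\Big(\frac53-0.55\cdot\frac{49}9\cdot\frac13\Big)\le0 .\qedhere
\]
\end{proof}

\section{Auxiliary Material: Divergence under Large Noise}\label{app:aux}

This example is not used in any proof above. It shows that the dependence of \eqref{eq:step} on the noise cannot simply be deleted.

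Take $r=M=1$, a unit vector $\mU_0=\mU^\star=\vu$, the step size $\mu=1/10$, and $K=\lceil C'D(\log D)^6\rceil$ with $C'$ a large constant. These choices satisfy the hypotheses of \cite[Corollary 1]{qin}. The first iterate is $\mU_1=\vu+\frac D{10K}\vw$, where $\vw=\sum_ke_k\mA_k\vu$. The summands of $\vw$ are independent, centered and of norm at most $2$. Orthogonality of the Pauli observables gives $\E y_k^2=1/D$, so $\E e_k^2=1-1/D\ge1/2$. Hence $\E\|\vw\|^2\ge K/2$. Also $\E\|\vw\|^4\le48K^2$, since at most $3K^2$ terms of the expansion have nonzero mean and each is at most $16$ in modulus. By the Paley--Zygmund inequality, $\|\vw\|^2\ge K/4$ with probability at least $1/768$.

For large $C'$ and $n$, this event, the $(2,\frac1{10})$-RIP and the event of Lemma~\ref{lem:noise} hold together with probability above $10^{-3}$. In that case $\|\mU_1\|\ge D/(20\sqrt K)-1$, while $\nu_0=15\sqrt{\log D}\cdot D/\sqrt K$. As $D/\sqrt K$ has order $\sqrt D/(\log D)^3$, we get $\|\mU_1\|^2\ge40+2\nu_0$ for large $n$. Every vector $\mU$ with $\|\mU\|^2\ge40+2\nu_0$ satisfies
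\[
\|\mG\mU\|\,\|\mU\|\ge\ip{\mG}{\mU\mU^\HH}\ge\big(0.9\|\mU\|^2-1.1-\nu_0\big)\|\mU\|^2\ge30\|\mU\|^2,
\]
and therefore $\|\mU_+\|\ge2\|\mU\|$. The iterates thus diverge with probability above $10^{-3}$. For large $C'$ and $n$, this exceeds the failure probability stated in \cite[Corollary 1]{qin}.

\end{document}
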